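# Change Detection in Multivariate Datastreams: Optimal Statistics and Unavoidable Detectability Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a datastream is monitored through its log-likelihood, changes of a given magnitude become harder to detect as the dimension $d$ grows. We ask whether the log-likelihood is to blame, that is, whether another scalar function of each observation would do better. For weak translations and roto-translations of a smooth density, we find the statistic with the largest worst-case signal-to-noise ratio. Against translations, this statistic is the log-likelihood only when the data are Gaussian.

Our main result is that, against translations, the loss of the best statistic never exceeds $d(d+8)/2$, however multimodal or ill-conditioned the density is. The loss of the log-likelihood admits no bound in terms of $d$. Gaussian scale mixtures show that the exponent and the leading constant are sharp. Rotations are provably worse: they can force a loss of order $d^4$ on every statistic. We also give counterparts of the $d^2$ law for changes of fixed magnitude.

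## 1 Introduction

A multivariate datastream is often monitored by mapping each observation to one number and running a scalar test on the result. A standard choice is the log-likelihood under the stationary model [2]. Alippi, Boracchi, Carrera and Roveri [1] quantified the price of this choice. They measure the magnitude of a change by the symmetric Kullback-Leibler divergence (sKL) and its detectability by a signal-to-noise ratio (SNR). For roto-translations of a Gaussian they prove $\mathrm{SNR}\le 2\,\mathrm{sKL}^2/d$, a decay they call *detectability loss*. They extend the argument to independent components and observe the decay on Gaussian mixtures.

That argument concerns one particular statistic. Other reductions have since been proposed, including histograms [3], Hyvärinen scores [4, 5] and likelihood ratios against a model of perturbed data [6]. To our knowledge, it has not been determined which scalar statistic is best for a given density, or how much of the loss survives the best choice.

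The closest theory is that of locally optimal tests. There, statistics built from second derivatives of the density are classical, as is the use of least favourable mixtures [7, 8]; see [9] for recent work on alternatives that surround the null. Our Proposition 1 applies these ideas to the SNR. What is new is the dependence of the optimum on $d$. This depends on a second-order Fisher information, for which the closest bound we know is Bobkov's one-dimensional inequality $\int (f'')^2/f\ge\frac13\big(\int (f')^2/f\big)^2$ [10, Theorem 1.3]. For regular densities we prove such an inequality in every dimension, with a constant that is exact for $d=1$ and asymptotically sharp as $d\to\infty$.

After describing the setting (Section 2), we define the loss of a statistic as the worst ratio $\mathrm{sKL}^2/\mathrm{SNR}$ over weak changes (Section 3). For Gaussian data the smallest possible loss is $4d$, and the log-likelihood attains it. For every other regular density, the log-likelihood can be improved against translations. The smallest loss against translations is always at most $d(d+8)/2$, and its supremum over densities is at least $(d-2)^2/2$. Against roto-translations, the worst case over densities with condition number at most $K\le e^d$ has order $(d\log K)^2$. Section 4 treats changes that are not weak.

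## 2 Monitoring a Scalar Statistic

### 2.1 The Change Model

We adopt the model of [1]. Observations are independent vectors in $\mathbb R^d$, $d\ge2$. Their density switches at an unknown time from a known $\phi_0$ to

$$\phi_1(x)=\phi_0(hx),\qquad hx=Qx+v. \tag{1}$$

The unknown motion $h$ belongs to a group $G$. This is either the group $\mathcal T$ of translations ($Q=\mathrm{Id}$) or the group $\mathcal R$ of roto-translations ($Q\in SO(d)$). The generators of $G$ are vector fields $X=(Bx+b)\cdot\nabla$ with $B$ skew-symmetric, and $B=0$ for $\mathcal T$.

We write $\mathcal L=\log\phi_0$. Unless stated otherwise, $P$, $E$, $\operatorname{var}$ and the $L^2$ norm $\|\cdot\|$ refer to $\phi_0$. Vectors and matrices carry the Euclidean and Frobenius norms $|\cdot|$. The letters $c,C$ denote positive absolute constants.

A smooth function $f$ is *admissible* if, for any generators $Y_1,\dots,Y_k$ with $k\ge0$, the supremum of $|(Y_1\cdots Y_kf)(hx)|$ over $h$ in some neighbourhood of the identity has finite moments of all orders. We assume that $\phi_0$ is *regular*: it is positive and bounded, and $\mathcal L$ is admissible. Examples are Student densities and all mixtures of nondegenerate Gaussians with parameters in a compact set.

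Admissible functions are closed under sums, products and generators. The flow of $X$ preserves volume, so $\int X(f\phi_0)=0$ for admissible $f$. In other words,

$$E[Xf]=-E[f\,X\mathcal L]. \tag{2}$$

### 2.2 The Considered Change-Detection Approach

We choose a function $T:\mathbb R^d\to\mathbb R$, which may depend on $\phi_0$ but not on $h$, and compare its averages over two windows. The relevant quantity is

$$\mathrm{SNR}_T(\phi_0\to\phi_1)=\frac{(E_{\phi_1}T-E_{\phi_0}T)^2}{\operatorname{var}_{\phi_0}T+\operatorname{var}_{\phi_1}T}. \tag{3}$$

For $T=\mathcal L$ this is the indicator of [1]. It is the population version of the squared Welch statistic divided by the window length, so its reciprocal sets the window length that a $t$-test needs.

## 3 Theoretical Analysis

We proceed in two steps: *i*) we reduce the search for the best statistic to a finite-dimensional least-squares problem, and *ii*) we study how the value of that problem depends on $d$.

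### 3.1 Change Magnitude

The magnitude of a change is $\mathrm{sKL}(\phi_0,\phi_1)=\mathrm{KL}(\phi_0,\phi_1)+\mathrm{KL}(\phi_1,\phi_0)$, where $\mathrm{KL}(p,q)=\int p\log(p/q)$.

Some rotations may leave $\phi_0$ unchanged. We therefore fix a basis $X_1,\dots,X_m$ of a complement of $\{X:X\phi_0=0\}$ among the generators. No nonzero constant field annihilates a density, so we take $X_i=\partial_i$ for $i\le d$. By the inverse function theorem, every $h$ near the identity is a symmetry of $\phi_0$ composed with a flow $e^{X_\theta}$, where $X_\theta=\sum_i\theta_iX_i$. *Weak changes* are thus $\phi_1=\phi_0\circ e^{X_\theta}$ with $\theta\to0$.

The Fisher matrix $J_G=(E[X_i\mathcal L\,X_j\mathcal L])_{ij}$ is positive definite. We write $J=E[\nabla\mathcal L\,\nabla\mathcal L^\top]$ for its translation block. For admissible $T$, Taylor's formula gives

$$E_{\phi_1}T=E\,T(e^{-X_\theta}x)=ET-E[X_\theta T]+\tfrac12E[X_\theta^2T]+O(|\theta|^3). \tag{4}$$

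Since $\mathrm{sKL}=2E\mathcal L-E\mathcal L(e^{X_\theta}x)-E\mathcal L(e^{-X_\theta}x)$, equations (2) and (4) yield

$$\mathrm{sKL}(\phi_0,\phi_1)=\theta^\top J_G\,\theta+O(|\theta|^3). \tag{5}$$

Each of the two divergences contributes half of the leading term.

### 3.2 Change Detectability

**Definition 1.** The *loss* of a nonconstant admissible statistic $T$ and the *unavoidable loss* of $\phi_0$ are

$$\Lambda_G(T)=\limsup_{\theta\to0}\frac{\mathrm{sKL}(\phi_0,\phi_1)^2}{\mathrm{SNR}_T(\phi_0\to\phi_1)},\qquad \Lambda^*_G=\inf_T\Lambda_G(T).$$

Let $\mathcal K_G$ be the set of functions

$$g_{A,b}=\frac{\sum_{i,j}A_{ij}X_iX_j\phi_0+\sum_ib_iX_i\phi_0}{\phi_0},\qquad A\succeq0,\quad \operatorname{tr}(AJ_G)=1,\quad b\in\mathbb R^m. \tag{6}$$

These functions are admissible and have mean zero. The set $\mathcal K_G$ is the sum of a compact convex set and a finite-dimensional subspace. It therefore has a unique element $g^*$ of least norm.

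**Proposition 1.** *We have*

$$\Lambda_G(\mathcal L)=8\operatorname{var}\mathcal L,\qquad \Lambda_G^*=\frac{8}{\|g^*\|^2}.$$

*The statistics attaining $\Lambda_G^*$ are exactly the nonconstant affine functions of $g^*$.*

*Proof.* Put $a_i=E[X_iT]$ and $H_{ij}=\frac12E[(X_iX_j+X_jX_i)T]$. If $a\ne0$, then by (4) the shift $E_{\phi_1}T-ET$ takes both signs on every small sphere $|\theta|=r$. As $m\ge2$, it vanishes somewhere on that sphere, and $\Lambda_G(T)=\infty$.

If $a=0$, then (4) and (5) give

$$\Lambda_G(T)=\frac{8\operatorname{var}T}{\eta^2},\qquad \eta=\min_{\theta\neq0}\frac{|\theta^\top H\theta|}{\theta^\top J_G\theta}. \tag{7}$$

Integration by parts also gives $E[g_{A,b}T]=\operatorname{tr}(AH)$. For $T=-\mathcal L$ we have $a=0$ and $H=J_G$. This proves the first formula and shows that

$$-E[g\mathcal L]=1\quad\text{for all }g\in\mathcal K_G. \tag{8}$$

In particular $g^*\neq0$.

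Suppose $\Lambda_G(T)<\infty$. Then $H$ is definite, and after changing the sign of $T$ if necessary, $H\succeq\eta J_G$. Hence

$$\eta\le E[g^*T]\le\|g^*\|\sqrt{\operatorname{var}T}.$$

Thus $\Lambda_G(T)\ge8/\|g^*\|^2$, and equality forces $T$ to be affine in $g^*$.

Conversely, take $T=g^*$. Since $b$ is unconstrained, $g^*$ is orthogonal to every $X_i\mathcal L$, so $a=0$ by (2). By convexity, $E[gg^*]\ge\|g^*\|^2$ for all $g\in\mathcal K_G$. Taking $A=\theta\theta^\top/\theta^\top J_G\theta$ gives $\eta\ge\|g^*\|^2$, and (7) concludes the proof. ∎

### 3.3 Optimality of the Log-Likelihood

**Theorem 1.** *If $\phi_0$ is Gaussian, then $\Lambda_G^*=\Lambda_G(\mathcal L)=4d$ for both groups. If $\phi_0$ is regular and not Gaussian, then $\Lambda^*_{\mathcal T}<\Lambda_{\mathcal T}(\mathcal L)$.*

*Proof.* For $\phi_0=\mathcal N(\mu,\Sigma)$ we have $\operatorname{var}\mathcal L=d/2$, so $\Lambda_G(\mathcal L)=4d$. In (6), take $A=\Sigma/d$ on the translation block, zero elsewhere, and $b=0$. Then

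$$g_{A,b}=\tfrac1d(x-\mu)^\top\Sigma^{-1}(x-\mu)-1$$

has squared norm $2/d$, so $\Lambda_G^*\ge4d$.

Now suppose that $\mathcal L$ is optimal against translations. By Proposition 1 and (8), $g^*=\beta(\alpha-\mathcal L)$ with $\beta>0$. Writing $\phi=\phi_0$, this reads

$$\operatorname{tr}(A\nabla^2\phi)+b\cdot\nabla\phi=F'(\phi),\qquad F(u)=\tfrac\beta2u^2(\alpha-\log u)+\tfrac\beta4u^2. \tag{9}$$

Every integrand below is $\phi^2$ times an admissible function, and is integrable because $\phi$ is bounded.

Multiply (9) by $b\cdot\nabla\phi$ and integrate. The first term and the right-hand side integrate to zero. Hence $\int(b\cdot\nabla\phi)^2=0$, and $b=0$.

It follows from (9) that each vector field

$$V_j=\partial_j\phi\,A\nabla\phi-\big(\tfrac12\nabla\phi^\top A\nabla\phi+F(\phi)\big)e_j$$

is divergence-free. An integrable divergence-free field has integral zero: test it against $\nabla(x_i\chi(x/r))$ for a smooth cutoff $\chi$, and let $r\to\infty$. Therefore

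$$A\int\nabla\phi\,\nabla\phi^\top=\gamma\,\mathrm{Id},\qquad \gamma=\int\big(\tfrac12\nabla\phi^\top A\nabla\phi+F(\phi)\big). \tag{10}$$

The matrix $\int\nabla\phi\,\nabla\phi^\top$ is invertible and $A\ne0$, so $A$ is invertible. After a linear change of coordinates, we may assume $A=\mathrm{Id}$ in (9) and (10).

Multiplying (9) by $\phi$ and integrating gives $\gamma=\frac\beta4\int\phi^2$. Let $\langle\cdot\rangle$ denote the average with weight $\phi^2$. The trace of (10) and an integration by parts give

$$\langle|\nabla\mathcal L|^2\rangle=\frac{d\beta}4,\qquad\langle\Delta\mathcal L\rangle=-2\langle|\nabla\mathcal L|^2\rangle=-\frac{d\beta}2.$$

Equation (9) is now $\Delta\mathcal L+|\nabla\mathcal L|^2=\beta(\alpha-\mathcal L)$. Its Laplacian is

$$\phi^{-2}\operatorname{div}(\phi^2\nabla\Delta\mathcal L)+2|\nabla^2\mathcal L|^2=-\beta\Delta\mathcal L,$$

so $\langle|\nabla^2\mathcal L|^2\rangle=d\beta^2/4$. Consequently

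$$\big\langle|\nabla^2\mathcal L+\tfrac\beta2\mathrm{Id}|^2\big\rangle=\frac{d\beta^2}4-\frac{d\beta^2}2+\frac{d\beta^2}4=0,$$

and $\phi_0$ is Gaussian. ∎

The Gaussian loss found in [1] thus cannot be reduced by changing the statistic, not even by a constant factor. With $A=\mathrm{Id}$ and $b=0$, equation (9) is the stationary logarithmic Schrödinger equation, whose positive decaying solutions are known to be Gaussian [11, 12]. We gave a direct argument because here $A$ could a priori be singular and $b$ nonzero.

### 3.4 Detectability Loss for Translations

The loss of the log-likelihood is unbounded in every fixed dimension. For example, take $\phi_0=\frac12\mathcal N(0,\mathrm{Id})+\frac12\mathcal N(0,t\,\mathrm{Id})$ and let $t\to\infty$. Then $\mathcal L$ stays bounded in probability on the first component and tends to $-\infty$ on the second, so $\operatorname{var}\mathcal L\to\infty$. The next theorem shows that the best statistic never degrades in this way.

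**Theorem 2.** *With the supremum taken over all regular densities on $\mathbb R^d$,*

$$\frac{(d-2)^2}{2}\ \le\ \sup_{\phi_0}\Lambda^*_{\mathcal T}\ \le\ \frac{d(d+8)}{2}.$$

*Proof. Upper bound.* Write $g^*=g_{A,b}$ and $A=\sum_{k=1}^da_ka_k^\top$. The fields $Y_k=a_k\cdot\nabla$ commute. Define

$$D=\sum_kY_k^2\mathcal L,\qquad S=\sum_k(Y_k\mathcal L)^2,\qquad M=D+\tfrac12S.$$

Then $g^*=D+S+b\cdot\nabla\mathcal L$, and $ED=-ES=-\operatorname{tr}(AJ)=-1$.

For any constant field $Z$ we have $ZM=\sum_l\big(Y_l^2Z\mathcal L+Y_l\mathcal L\cdot Y_lZ\mathcal L\big)$. By (2), for admissible $f$,

$$E[f\,ZM]=-\sum_lE[Y_lf\cdot Y_lZ\mathcal L].$$

Taking $f=1$ shows that $E[ZM]=0$, so $b$ contributes nothing to $E[g^*M]$. Taking $Z=Y_k$ and $f=Y_k\mathcal L$ then gives

$$E[g^*M]=\sum_kE[Y_k^2M]=-\sum_kE[Y_k\mathcal L\cdot Y_kM]=\sum_{k,l}E(Y_kY_l\mathcal L)^2\ge\frac{E[D^2]}d. \tag{11}$$

The last step is the Cauchy-Schwarz inequality on the $d$ diagonal terms.

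Now $2M=g^*+D-b\cdot\nabla\mathcal L$, and $g^*$ is orthogonal to the constants and to $\nabla\mathcal L$. With $s^2=\operatorname{var}D$, inequality (11) becomes

$$\frac2d(1+s^2)\le\|g^*\|^2+E[g^*D]\le\|g^*\|^2+s\|g^*\|.$$

Since $s\|g^*\|-\frac2ds^2\le\frac d8\|g^*\|^2$, we obtain

$$\|g^*\|^2\ge\frac{16}{d(d+8)}. \tag{12}$$

Proposition 1 gives the upper bound.

*Lower bound.* We may assume $d\ge3$. Let $\omega$ be a smooth density with compact support in $(0,\infty)$ and finite Fisher information $\mathcal I(\omega)=\int(\omega')^2/\omega$. Draw $t\sim\omega$ and then $x\sim p_t=\mathcal N(0,t\,\mathrm{Id})$, and let $\phi_0$ be the density of $x$. Since $\Delta p_t=2\partial_tp_t$, integration by parts in $t$ gives

$$\frac{\Delta\phi_0}{\phi_0}=E\Big[-2\frac{\omega'(t)}{\omega(t)}\,\Big|\,x\Big],\qquad\text{so}\qquad\Big\|\frac{\Delta\phi_0}{\phi_0}\Big\|^2\le4\,\mathcal I(\omega).$$

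Hardy's inequality $4\int|\nabla u|^2\ge(d-2)^2\int u^2/|x|^2$, applied to $u=\sqrt{\phi_0}$, gives

$$\operatorname{tr}J\ge(d-2)^2E|x|^{-2}=(d-2)E[1/t].$$

The function $\Delta\phi_0/(\phi_0\operatorname{tr}J)$ belongs to $\mathcal K_{\mathcal T}$. Hence

$$\Lambda^*_{\mathcal T}\ge2(d-2)^2\,\frac{E[1/t]^2}{\mathcal I(\omega)}. \tag{13}$$

For $\omega(t)=t^2e^{-t}/2$ we have $E[1/t]=1/2$ and $\mathcal I(\omega)=1$. Its square root lies in $H_0^1(0,\infty)$, so smooth cutoffs of the square root give compactly supported densities approaching both values. ∎

The gap between $d$ and $d^2$ requires no exotic data. By (13), any fixed smooth fluctuation of the noise level, even one confined to $[1,1.1]$, makes the loss quadratic in $d$ for every statistic.

The function $M$ is the Hyvärinen score [4], and (11) is the Bochner-type computation used in [13] for the concavity of entropy power. Choosing $A=\mathrm{Id}/\operatorname{tr}J$ and $b=0$ in (6), we deduce from (12) that

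$$\int\frac{(\Delta\phi_0)^2}{\phi_0}\ \ge\ \frac{16}{d(d+8)}\Big(\int\frac{|\nabla\phi_0|^2}{\phi_0}\Big)^2. \tag{14}$$

The proof of (12) also covers $d=1$, where the constant in (14) is $16/9$, compared with $1/3$ in [10]. Equality then holds for $\phi_0\propto\cosh^{-3}$, whose two integrals are $9$ and $9/4$.

### 3.5 Detectability Loss for Roto-Translations

Once rotations are allowed, the $d^2$ law fails. For a density with finite covariance, define the *condition number*

$$\kappa(\phi_0)=\frac{\operatorname{tr}\operatorname{Cov}(x)\cdot\operatorname{tr}J}{d^2}.$$

It is scale-invariant and equals $1$ for isotropic Gaussians. We first show that a density rarely exceeds its smoothed version by much.

**Lemma 1.** *Suppose $\operatorname{tr}J=d$, and let $\psi_r=\phi_0*\mathcal N(0,r^2\mathrm{Id})$. Then*

$$P(\mathcal L-\log\psi_r>d+1)\le r^2/4.$$

*Proof.* Put $\rho=r/\sqrt2$ and $y=x+\rho z$, where $z$ is an independent standard Gaussian. Given $y$, the law of $z$ has density $\phi_0(y-\rho z)/\psi_\rho(y)$ with respect to the standard Gaussian measure.

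The Gaussian logarithmic Sobolev inequality [14] bounds relative entropy by half the relative Fisher information. Applying it to this conditional law and averaging over $y$ gives

$$E[\mathcal L(x)-\log\psi_\rho(y)]\le\tfrac12\rho^2\operatorname{tr}J=r^2d/4.$$

By Jensen's inequality, $\log\psi_r(x)\ge E_z\log\psi_\rho(x+\rho z)$. So $\ell=\mathcal L-\log\psi_r$ satisfies $E\ell\le r^2d/4$, and also $Ee^{-\ell}=1$. The nonnegative variable $\ell+e^{-\ell}-1$ thus has mean at most $r^2d/4$, and it exceeds $d$ whenever $\ell>d+1$. Markov's inequality concludes the proof. ∎

**Theorem 3.** *There is an absolute constant $K_0\ge2$ such that, for $K_0\le K\le e^d$,*

$$c\,(d\log K)^2\ \le\ \sup_{\kappa(\phi_0)\le K}\Lambda^*_{\mathcal R}\ \le\ \sup_{\kappa(\phi_0)\le K}\Lambda_{\mathcal R}(\mathcal L)\ \le\ C\,(d\log K)^2.$$

*The lower bound holds already for mixtures of centred Gaussians. In particular, for all large $d$ there is such a mixture with $\Lambda^*_{\mathcal R}\ge c\,d^4$.*

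*Proof. Upper bound.* Centring and rescaling change neither $\operatorname{var}\mathcal L$ nor $\kappa$. We may therefore assume $\operatorname{tr}J=d$ and $E|x|^2\le Kd$. Let $s\ge0$. Since $\psi_r\le r^{-d}$, Lemma 1 with $r=e^{-s}$ gives

$$P(\mathcal L>d+1+ds)\le e^{-2s}.$$

The centred ball of radius $e^s\sqrt{Kd}$ has probability at least $1-e^{-2s}$ and volume at most $(2\pi eK)^{d/2}e^{ds}$. Hence

$$P\Big(\mathcal L<-\tfrac d2\log(2\pi eK)-(d+2)s\Big)\le2e^{-2s}.$$

Integrating the two tails gives $E\mathcal L^2\le C(d\log K)^2$, and Proposition 1 applies.

*Lower bound.* Let $n\ge1$ be an integer with $2n-1\le d$. Lemma 2 in the Appendix provides $d\times d$ matrices $A\succeq0$ and $B=-B^\top$ such that

$$\Sigma_t=\int_0^te^{sB}Ae^{sB^\top}ds\qquad\text{and}\qquad q(t)=\operatorname{tr}(A\Sigma_t^{-1})$$

satisfy, for $t\in[\frac12,1]$ and an absolute constant $C_1\ge2$,

$$e^{-C_1n}\,\mathrm{Id}\preceq\Sigma_t\preceq4\,\mathrm{Id},\qquad dn/8\le q(t)\le de^{C_1n}. \tag{15}$$

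Fix once and for all a smooth density $\omega$ supported in $[\frac12,\frac34]$ with $\mathcal I(\omega)<\infty$, and put $u=-2\omega'/\omega$. Draw $t\sim\omega$ and then $x\sim p_t=\mathcal N(0,\Sigma_t)$. Let $\phi_0$ be the density of $x$.

Since $\partial_t\Sigma_t=A+B\Sigma_t+\Sigma_tB^\top$ and $\operatorname{tr}B=0$, we have

$$2\partial_tp_t=\operatorname{tr}(A\nabla^2p_t)-2Bx\cdot\nabla p_t,\qquad \partial_t\log\det\Sigma_t=q(t).$$

Integration by parts in $t$ gives

$$g:=\frac{\operatorname{tr}(A\nabla^2\phi_0)-2Bx\cdot\nabla\phi_0}{\phi_0}=E[u(t)\mid x],$$

so $\|g\|\le C$. Put $I=\operatorname{tr}(AJ)$. Since $Bx\cdot\nabla$ generates rotations, $g/I\in\mathcal K_{\mathcal R}$. Therefore

$$\Lambda^*_{\mathcal R}\ge cI^2. \tag{16}$$

It remains to bound $I$ from below. Let $k(t)=\mathrm{KL}(p_t,\phi_0)$. By (8), $I=-E[u(t)\mathcal L(x)]$. Moreover,

$$-E[\mathcal L(x)\mid t]=\tfrac12\log\det(2\pi e\Sigma_t)+k(t).$$

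Integrating the first term by parts in $t$ gives

$$I=E\,q(t)+E[u(t)k(t)]\ge dn/8-C\sqrt{E\,k(t)^2}. \tag{17}$$

Split $[\frac12,\frac34]$ into $N=\lceil de^{C_1n}\rceil$ equal intervals. Let $U(t)$ be the $\omega$-mass between $t$ and the right end of its interval. For $t'$ in that range, $\Sigma_{t'}\succeq\Sigma_t$, and by (15) the log-determinants differ by at most $1/4$. Thus $p_{t'}\ge p_t/2$ pointwise. It follows that $\phi_0\ge U(t)p_t/2$ and

$$0\le k(t)\le\log\big(2/U(t)\big).$$

Within each interval, the event $U(t)\le y$ has probability at most $y$. Hence $P(U(t)\le y)\le Ny$, and

$$\sqrt{E\,k(t)^2}\le C\log(2N)\le C(n+\log d).$$

By (17), $I\ge dn/16$ once $d\ge d_0$, for an absolute constant $d_0$. Then (16) gives $\Lambda^*_{\mathcal R}\ge c(dn)^2$.

Finally, (15) and the convexity of Fisher information give $\kappa(\phi_0)\le4e^{C_1n}\le e^{2C_1n}$. Choose

$$K_0=\exp\max(2C_1,d_0),\qquad n=\lfloor\log K/(2C_1)\rfloor.$$

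For $K_0\le K\le e^d$ we then have $d\ge d_0$, $1\le n\le d/4$, $\kappa(\phi_0)\le K$ and $n\ge c\log K$. ∎

In this example, random translations inject noise along a few directions, and a steady rotation spreads it over the others. The combined motion only shifts the hidden parameter $t$, which already fluctuates in stationary conditions.

### 3.6 Discussion

Theorems 2 and 3 give different answers to our question. Against translations, any loss beyond order $d^2$ is the fault of the chosen statistic. Against roto-translations, the factor $\log^2K$ is unavoidable in the worst case, and the log-likelihood already achieves the optimal worst-case order. Neither effect occurs for log-concave data: there $\operatorname{var}\mathcal L\le d$ [15], so the loss is at most $8d$.

Our impossibility results concern the mean of one fixed function of each observation, which is what (3) measures. They do not cover tests that combine several observations nonlinearly. Some restriction of this kind is necessary, because a one-to-one measurable map from $\mathbb R^d$ to $\mathbb R$ loses no information.

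One range remains unresolved. We have not determined the order of the worst roto-translation loss when $\log K\gg d$. In particular, we do not prove that $d^4$ is the largest possible order.

## 4 Analysis at Fixed Magnitude

Definition 1 concerns weak changes, while the experiments of [1] use $\mathrm{sKL}=1$. This section has two goals: *i*) to give an explicit statistic whose guarantee holds without a limit, and *ii*) to show that the quadratic loss persists for changes of magnitude at least one.

### 4.1 A Smoothed Log-Likelihood Ratio

For $\sigma\ge2$, let $\xi\sim\mathcal N(0,\sigma^2J^{-1})$ be independent of $x\sim\phi_0$, and let $\psi$ be the density of $x+\xi$. Define

$$T_\sigma(x)=E_\xi\log\psi(x+\xi)-\mathcal L(x).$$

When $\phi_0$ is a Gaussian mixture, $\psi$ is the same mixture with $\sigma^2J^{-1}$ added to each covariance. Comparing a model with a model of perturbed data was proposed for outlier detection in [6]. Here the Fisher matrix sets the perturbation, and the outer average ensures that no translation lowers the mean.

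**Theorem 4.** *Let $\phi_0$ be regular and $\phi_1=\phi_0(\cdot+v)$. Suppose that $R^2=E_{\phi_1}\log^2(\phi_1/\phi_0)$ is finite and that $v^\top Jv\le\sigma^2\,\mathrm{KL}(\phi_1,\phi_0)$. Then*

$$\mathrm{SNR}_{T_\sigma}(\phi_0\to\phi_1)\ge\frac{c\,\mathrm{KL}(\phi_1,\phi_0)^2}{d^2\log^2\sigma+R^2}.$$

*Proof.* After a linear change of coordinates, $J=\mathrm{Id}$ and $\psi=\psi_\sigma$. For $w\in\mathbb R^d$, put $\ell_w(x)=\mathcal L(x)-\log\psi(x+w)$. Since $Ee^{-\ell_w}=1$, we have $P(\ell_w<-s)\le e^{-s}$.

For $r\le1$ and all $z$,

$$\frac{|z+w|^2}{2\sigma^2}\le\frac{|z|^2}{2r^2}+\frac{|w|^2}{\sigma^2}.$$

Comparing the Gaussian kernels gives $\psi(x+w)\ge(r/\sigma)^de^{-|w|^2/\sigma^2}\psi_r(x)$. Lemma 1 with $r=e^{-s}$ now yields

$$P\big(\ell_w>d+1+d\log\sigma+|w|^2/\sigma^2+ds\big)\le e^{-2s}.$$

The two tail bounds imply $\|\ell_w\|\le Cd\log\sigma+|w|^2/\sigma^2$. Let $W_v=-E_\xi\,\ell_{\xi-v}$. Since $E|\xi-v|^2=d\sigma^2+|v|^2$, Minkowski's inequality gives

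$$\|W_v\|\le Cd\log\sigma+|v|^2/\sigma^2.$$

Under $\phi_0$ we have $T_\sigma=W_0$. Under $\phi_1$ the point $y=x+v$ has density $\phi_0$, and

$$T_\sigma(x)=W_v(y)+\log\frac{\phi_1(x)}{\phi_0(x)}.$$

As $|v|^2/\sigma^2\le\mathrm{KL}(\phi_1,\phi_0)\le R$, the denominator of (3) is at most $C(d^2\log^2\sigma+R^2)$. The same decomposition gives

$$E_{\phi_1}T_\sigma-E_{\phi_0}T_\sigma=\mathrm{KL}(\phi_1,\phi_0)-\mathrm{KL}\big(\psi,\psi(\cdot-v)\big).$$

By data processing, the last divergence is at most that between the laws of $\xi$ and $\xi+v$. This equals $|v|^2/(2\sigma^2)\le\frac12\mathrm{KL}(\phi_1,\phi_0)$, which proves the claim. ∎

By Section 3.1, the choice $\sigma=2$ covers all sufficiently weak translations. A larger $\sigma$ covers changes for which the quadratic approximation (5) is poor, at only a logarithmic cost.

### 4.2 Gaussian Scale Mixtures

**Proposition 2.** *Let $\phi_0$ be the density of $\sqrt{1+\Gamma}\,z$, where $z\sim\mathcal N(0,\mathrm{Id})$ and $\Gamma$ is independent with density $t^2e^{-t}/2$. For every measurable $T$ with $0<\operatorname{var}T<\infty$, there is a translation with*

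$$\mathrm{sKL}(\phi_0,\phi_1)\ge1\qquad\text{and}\qquad\mathrm{SNR}_T(\phi_0\to\phi_1)\le C/d^2.$$

*Proof.* Write $\phi_v=\phi_0(\cdot+v)$. The marginal of $\phi_0$ along $v$ does not depend on $d$, and its divergence from its own translate tends to infinity with $|v|$. By data processing, there is an absolute constant $r_0$ such that $|v|\ge r_0$ implies $\mathrm{sKL}(\phi_0,\phi_v)\ge1$.

Normalize $ET=0$ and $\operatorname{var}T=1$, and put $\delta(v)=E_{\phi_v}T$. Joint convexity of the $\chi^2$ divergence gives $\|\phi_v/\phi_0\|^2\le e^{|v|^2}$, so $|\delta(v)|\le e^{|v|^2/2}$. The map $v\mapsto\phi_v/\phi_0$ is pointwise continuous and locally bounded in $L^2$, hence weakly continuous. Thus $\delta$ is continuous.

Draw $v\sim\mathcal N(0,s\,\mathrm{Id})$ with $s=2r_0^2/d$. Averaging $\phi_v$ over $v$ replaces $\Gamma$ by $\Gamma+s$. The Cauchy-Schwarz inequality and data processing for $\chi^2$ give

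$$(E_v\delta(v))^2\le e^{2s}E(1-s/\Gamma)_+^4-1\le e^{2s}(1-2s+3s^2)-1\le C/d^2.$$

Here we used $(1-y)_+^4\le1-4y+6y^2$ for $y\ge0$, and $E\Gamma^{-1}=E\Gamma^{-2}=\frac12$.

By Cantelli's inequality, $p=P(|v|<r_0)=P(\chi_d^2<d/2)\le8/(d+8)$. On the connected set $\{|v|\ge r_0\}$, the function $\delta$ either vanishes somewhere or has constant sign. In both cases

$$(1-p)\inf_{|v|\ge r_0}|\delta(v)|\le|E_v\delta(v)|+p\,e^{r_0^2/2}\le C/d.$$

Since $1-p\ge1/5$ and $\mathrm{SNR}_T\le\delta(v)^2$, the claim follows. ∎

## 5 Conclusions

We have separated the detectability loss caused by the log-likelihood from the loss that every scalar statistic must suffer. For Gaussian data the two coincide and equal $4d$. For all other regular densities the log-likelihood is suboptimal against translations, and the best statistic has worst-case loss $(\frac12+o(1))d^2$. With rotations, the unavoidable loss can reach order $d^4$. Two questions remain: whether this order can be exceeded, and how much training data is needed to learn the optimal statistic when $\phi_0$ is unknown.

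## Appendix: Generating Mixtures that Hide Roto-Translations

The covariances below are those of a Kolmogorov-type degenerate diffusion [16]. Their lower bound is a special case of Turán's inequality for trigonometric polynomials, whose short proof we include.

**Lemma 2.** *There is an absolute constant $C_1\ge2$ such that, whenever $1\le2n-1\le d$, some $A\succeq0$ and skew-symmetric $B$ satisfy (15) for all $t\in[\frac12,1]$.*

*Proof.* Put $l=2n-1$. We take $A$ and $B$ block-diagonal, with $\lfloor d/l\rfloor\ge d/(4n)$ blocks of size $l$. On the remaining coordinates we set $A=\mathrm{Id}$ and $B=0$, so that $\Sigma_t=t\,\mathrm{Id}$ there.

On each block, consider

$$f(s)=\big(1/\sqrt2,\ \cos s,\ \sin s,\ \dots,\ \cos(n-1)s,\ \sin(n-1)s\big)^\top.$$

Then $f(s)=e^{sB}f(0)$ for a skew-symmetric $B$, and we set $A=f(0)f(0)^\top$. For $a\in\mathbb R^l$, the function $p(s)=a^\top f(s)$ is an arbitrary real trigonometric polynomial of degree at most $n-1$, and

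$$a^\top\Sigma_ta=\int_0^tp^2\le\int_0^{2\pi}p^2=\pi|a|^2.$$

This gives $\Sigma_t\preceq4\,\mathrm{Id}$.

For the lower bound, $e^{i(n-1)s}p(s)$ is a polynomial of degree at most $l-1$ in $e^{is}$. Interpolate it at the nodes $e^{is_j}$, where $s_j=s_0+j/(2l)$, $0\le j<l$ and $0\le s_0\le1/(2l)$. These nodes satisfy $|e^{is_j}-e^{is_k}|\ge|j-k|/(4l)$. On the unit circle, the $j$-th Lagrange polynomial is therefore bounded by

$$\frac{(8l)^{l-1}}{j!\,(l-1-j)!}\le\frac{(16l)^{l-1}}{(l-1)!}\le e^{16l}.$$

Hence $\max p^2\le l\,e^{32l}\sum_jp(s_j)^2$. Averaging over $s_0$ gives

$$|a|^2\le2\max p^2\le4l^2e^{32l}\int_0^{1/2}p^2.$$

This proves $\Sigma_t\succeq e^{-C_1n}\mathrm{Id}$ for a suitable $C_1$. Since $\operatorname{tr}A\le d$, it also gives $q(t)\le de^{C_1n}$.

Each block contributes to $q(t)$ the amount

$$f(0)^\top\Sigma_t^{-1}f(0)=\max_{p\ne0}\frac{p(0)^2}{\int_0^tp^2}.$$

Take $p(s)=w(\sin s)$, where $w$ is a polynomial of degree less than $n$. Since $\cos s\ge\frac12$ on $[0,1]$, we have $\int_0^tp^2\le2\int_0^1w^2$. Expansion in Legendre polynomials gives

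$$\max_{w\neq0}\frac{w(0)^2}{\int_0^1w^2}=\sum_{k=0}^{n-1}(2k+1)=n^2.$$

Each block thus contributes at least $n^2/2$, and $q(t)\ge dn/8$. ∎
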